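# Exact Likelihoods for Resource-Aware Tree Automata in Probabilistic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resource-aware parity automata on trees whose transitions are drawn at random. There is one unbounded integer resource, and what is gained at a node of a run is shared on demand by its descendants. We prove that the likelihood that the run is accepting and that given initial resources suffice is a semialgebraic function of the transition probabilities. For rational probabilities it is therefore an algebraic number. When costs, gains and initial resources are written in unary, it can be compared with a rational threshold in polynomial space. The same holds for the likelihood that some finite amount suffices. Within the same bound we decide whether a component with a prescribed number of memory states, also given in unary, can meet a likelihood guarantee. The main tool is an algorithm that evaluates positive systems of equations with one catalytic variable exactly, including at their singularities.

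## 1 Introduction

This paper concerns systems that gain and consume a resource, create new processes, and operate in a probabilistic environment. A run of such a system is a random tree, usually infinite. We ask how likely it is that the run is correct and that the initial resources are enough to execute it. We also ask how to synthesise a component for which this likelihood is high.

Our starting point is the work of Cîrstea [9] on resource-aware automata and games. There, each run has a *value*, the least initial amount with which all its branches can be executed together. Strategies are computed for Büchi conditions, a bounded resource and an adversarial environment. That paper closes by proposing synthesis in a probabilistic environment, with guarantees on the likelihood that resources suffice. On trees this raises a more basic problem. We know of no earlier algorithm that approximates this likelihood, or decides whether it is positive, even for a fixed finite-state component.

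The difficulty is that the needs of sibling subtrees add up. The distribution of the value therefore satisfies an infinite nonlinear system of equations. Bounding the resource can change the answer from nearly one to zero, however large the bound. Bounding the depth gives upper estimates only. The answer is also discontinuous in the probabilities: for a one-state automaton it drops from above $0.95$ to $0$ at an interior parameter value (Example 3.6).

We solve this problem exactly, for one unbounded resource and arbitrary parity conditions. The likelihood is a semialgebraic function of the transition probabilities, and for unary weights a formula defining it can be produced in polynomial work space. Since the probabilities are variables of this formula, we also obtain a synthesis algorithm for components of a given size.

Two special cases are well understood. Without branching, the model is a probabilistic one-counter automaton, where first-passage probabilities satisfy a finite polynomial system [7, 12]. Without resources, it is a branching process. Chen, Dräger and Kiefer [8] compare the probability of a parity condition with a threshold in polynomial space, and Niwiński, Parys and Skrzypczak [18] compute the probability of any regular tree property. We extend both of these theorems by an unbounded resource, keeping the polynomial space bound in the first. Branching systems with one counter and no probabilities are studied in [15].

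The closest earlier work lies outside verification. The value of a run turns out to be the outgoing flux of the *parking process* on a tree. Curien and Hénard [11] locate the phase transition of this process on critical Galton–Watson trees, and [2] gives bounds for supercritical ones. Aldous, Contat, Curien and Hénard [1] solve the infinite binary tree. Their explicit criterion allows unbounded costs, but concerns a single state and unit gains; see [10] on why unit gains are special. We adapt their decomposition of a run into finite clusters.

With several states, this decomposition leads to a system of equations with one *catalytic variable*. The formal solutions of such equations are algebraic, by Bousquet-Mélou and Jehanne [6] for one equation. For systems this follows from Popescu's approximation theorem, and Notarantonio and Yurkevich [19] give a constructive proof. Algebraicity of a formal series is not enough here. We must sum the series at a point that is itself unknown and that can lie on the boundary of convergence.

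Section 2 collects the tools we use and Section 3 defines the model. We then make three contributions:

1. an exact evaluation algorithm for positive catalytic systems, uniform in their parameters (Section 4);
2. the computation of likelihoods, in polynomial space for parity conditions and unary weights, with consequences for regular properties, for approximation with several resources, and for parking (Section 5);
3. the synthesis of components with a given amount of memory, and the computation of the least initial resources with which they can meet a guarantee (Section 6).

Section 7 states what these results do not cover.

## 2 Preliminaries

**Semialgebraic Sets.** A subset of $\mathbb R^\ell$ is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities, here always with integer coefficients. We identify $\mathbb C$ with $\mathbb R^2$, and a function into $[0,\infty]$ with the graph of its finite part. A semialgebraic function $[0,\infty)\to\mathbb R$ grows at most polynomially [3].

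For a formula of length $L$ in $\ell$ variables, with polynomials written densely, the following tasks take sequential time $L^{\ell^{O(1)}}$ and parallel time $(\ell\log L)^{O(1)}$:

- eliminating a fixed number of quantifier blocks [21];
- listing formulas for the connected components of the set defined [17].

Determinants, inverses and kernels of rational matrices take polylogarithmic parallel time [5]. Parallel time can be simulated in polynomially related work space [4].

Our sets depend on an input. We call such a set *PSPACE-definable* if $\ell$ is polynomial in the input size and a machine with polynomial work space can print a defining formula. The formula may be exponentially long. By the results above, PSPACE-definability is preserved by any fixed number of applications of:

- first-order definitions with a fixed number of quantifier blocks;
- passage to connected components;
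- unions and intersections of exponentially many uniformly given sets.

The first item covers suprema, limits, and least or greatest elements.

**Degrees of Varieties.** We use the Bézout inequality and two related facts [16]. If a complex affine variety is defined by $j$ equations of degree at most $e$, the degrees of its irreducible components sum to at most $e^j$. The Zariski closure of a linear image of an irreducible variety has no larger degree. A proper irreducible subvariety of affine space lies in a hypersurface of no larger degree.

**Power Series.** For a series $U$ in $y$, put $\Delta U=(U(y)-U(0))/y$. Let $\mathcal W$ be the Banach algebra of complex series $\sum u_ny^n$ with finite norm $\sum|u_n|$. The operator $\Delta$ has norm one on $\mathcal W$, and $\mathcal W^m$ carries the maximum norm.

Pringsheim's theorem [14, Theorem IV.6] says that a series with nonnegative coefficients and radius of convergence $0<\rho<\infty$ has no holomorphic extension to a neighbourhood of $\rho$. Nonnegative series are summed in $[0,\infty]$, with $0\cdot\infty=0$.

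## 3 Probabilistic Parity Automata with Offsetting

As in [9], a finite set $\Lambda$ of symbols with finite arities determines the shape of runs. Arity zero models termination and arities above one model process creation. Complexity bounds are for fixed $\Lambda$. We work over the unbounded tropical semiring.

**Definition 3.1.** A *resource-aware automaton* has a finite set of states $Q$, an offset map $r:Q\to\mathbb N$, a parity map $\Omega:Q\to\mathbb N$, and a finite nonempty set $T_q$ of transitions from each state $q$. A transition $\delta\in T_q$ has a symbol of some arity $k$, successor states $q_1,\dots,q_k$, and a cost in $\mathbb N$. Its *weight* $w(\delta)\in\mathbb Z$ is its cost minus $r(q)$.

A *probability vector* $p$ assigns a number $p_\delta\ge0$ to each transition, with $\sum_{\delta\in T_q}p_\delta=1$ for all $q$.

A *run* from $q$ is a possibly infinite tree labelled by transitions. Its root carries some $\delta\in T_q$, and its immediate subtrees are runs from the successors of $\delta$. It is *accepting* if on each infinite branch the largest parity seen infinitely often is even. We write $\mathsf{Acc}$ for the set of accepting runs.

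Drawing the transitions independently according to $p$ gives a measure $\Pr^p_q$ on runs from $q$, which we take to be complete. The set $\mathsf{Acc}$ is coanalytic, hence measurable. We put
$$\Phi_q(x)=\sum_{\delta\in T_q}p_\delta\,x_{q_1}\cdots x_{q_k}\qquad(x\in[0,1]^Q).$$

**Definition 3.2** ([9]). The *value* of runs is the least function into $(\mathbb N\cup\{\infty\},\le)$ such that, for a run $z$ with root transition $\delta$ and immediate subtrees $z_1,\dots,z_k$,
$$\mathsf{val}(z)=\max\bigl(0,\;w(\delta)+\mathsf{val}(z_1)+\dots+\mathsf{val}(z_k)\bigr).\tag{1}$$

A *prefix* of a run is a finite, possibly empty set of nodes closed under taking ancestors. Its weight is the sum of the weights of its transitions. Let $\mathsf{val}_h$ be the $h$-th iterate of (1), starting from $0$.

**Proposition 3.3.** *The values $\mathsf{val}_h(z)$ increase to $\mathsf{val}(z)$, which is the supremum of the weights of the prefixes of $z$.*

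*Proof.* The right side of (1) preserves suprema of increasing chains, which gives the first claim. By induction, $\mathsf{val}_h(z)$ is the largest weight of a prefix whose nodes have depth less than $h$. ∎

**Remark 3.4.** Executing $z$ with $\mathsf{val}(z)$ initial resources needs no knowledge of the future. Let a node of negative weight store its surplus, and let a node of positive weight request that many units. Each request is served by the nearest ancestor with a unit left, or else by the initial stock. At any time, the numbers of requests that have left the subtrees satisfy (1) on the prefix executed so far. So an initial stock of $n$ serves all requests exactly when $\mathsf{val}(z)\le n$.

**Definition 3.5.** The *likelihoods* from $q$, and their generating function, are
$$L_{q,n}(p)=\Pr\nolimits^p_q(\mathsf{Acc},\ \mathsf{val}\le n),\qquad L_{q,\mathrm{fin}}(p)=\Pr\nolimits^p_q(\mathsf{Acc},\ \mathsf{val}<\infty),$$
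$$G_q(p,y)=\sum_{n\in\mathbb N}\Pr\nolimits^p_q(\mathsf{Acc},\ \mathsf{val}=n)\,y^n\qquad(y\ge0).$$

**Example 3.6.** Take one state of even parity and offset $1$, with two binary transitions. One has cost $2$ and probability $\varepsilon>0$, and the other has cost $0$. This is parking on the infinite binary tree.

By [1, Theorems 1 and 2], the value is almost surely finite for $\varepsilon\le1/28$, and $L_{q,0}=7/\sqrt{54}>0.95$ at $\varepsilon=1/28$. For every larger $\varepsilon$, all likelihoods are $0$.

Over any bounded tropical semiring, the value is almost surely infinite for every $\varepsilon>0$. Indeed, some subtree exceeds the bound, and the value $\infty$ propagates to the root.

## 4 Positive Catalytic Systems

This section is independent of automata.

**Definition 4.1.** A *positive catalytic system* with parameters $\xi=(\xi_1,\dots,\xi_\kappa)$ and unknowns $U=(U_1,\dots,U_m)$ has the form
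$$U=\Psi(U),\qquad \Psi(U)=t\,R(\xi,y,U,\Delta U),\tag{2}$$
where $R_1,\dots,R_m$ are polynomials with coefficients in $\mathbb N$ and total degree at most $d\ge1$. Its size is the length of its description plus $d$.

Comparing coefficients of $t^n$ shows that (2) has a unique solution in $\mathbb N[\xi,y][[t]]^m$. By induction, the coefficient of $t^n$ has degree at most $dn$.

Let $A\ge1$ bound the sum of the coefficients of each $R_i$, and put $t_0=1/(2dA)$. For complex $|\xi_j|\le1$ and $|t|\le t_0$, the map $\Psi$ is a contraction of the closed unit ball of $\mathcal W^m$, with values of norm at most $A|t|$. Its iterates from $0$ increase coefficientwise to the formal solution. Taking $\xi=(1,\dots,1)$ and $t=t_0$ shows that the formal solution converges absolutely, so it is the unique fixpoint in the ball.

In particular, the integer coefficients of $[t^n]U_i$ sum to at most $t_0^{-n}$. Hence, when $(\xi,y)$ ranges over any bounded set, $U_i$ converges uniformly for small $|t|$.

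### 4.1 A Degree Bound

Each $U_i$ is known to be algebraic [19]. We need an exponential bound on the degree of its equation in *all* the variables, parameters included. The proof uses the zeros of a Jacobian determinant, as in [6, 19]. These zeros may coincide. We handle this by working modulo the square of the polynomial that has these zeros, a device taken from Tougeron's implicit function theorem [22].

**Theorem 4.2.** *For each $i$ there is a nonzero $P\in\mathbb Q[\xi,y,t,Z]$ of total degree at most $\beta=(6m^2d)^{5m^2}$ with $P(\xi,y,t,U_i)=0$.*

*Proof.* Write $U=c+yV$ with $c=U(0)$ and $V=\Delta U$. Then (2) becomes $E(V,y)=0$, where
$$E(v,y)=c+yv-t\,R(\xi,y,c+yv,v).$$
We suppress the dependence of $E$ on $\xi,t,c$. The Jacobian $J=\partial E/\partial v$ equals $yI$ when $t=0$.

We define a complex affine variety $X$. Its coordinates are:

- the parameters $\xi$ and three scalars $t,\eta,Z$;
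- two vectors $c,v\in\mathbb C^m$;
- the lower coefficients of a monic polynomial $D(y)$ of degree $m$;
- the coefficients of a vector $\tilde V(y)$ of $m$ polynomials of degree less than $2m$.

Its equations say that
$$D^2\mid E(\tilde V,y),\qquad D\mid\det J(\tilde V,y),\qquad E(v,\eta)=0,\qquad Z=c_i+\eta v_i.\tag{3}$$
Divisibility means that all coefficients of the remainder in $y$ vanish. This gives $2m^2+2m+1\le5m^2$ equations.

The polynomials $E(\tilde V,y)$ and $\det J(\tilde V,y)$ have total degree at most $6m^2d$ in $y$ and the coordinates. Reduction modulo $D$ or $D^2$ does not increase total degree, since $D$ has total degree $m$. So the degrees of the irreducible components of $X$ sum to at most $\beta$.

Let $o\in X$ be the point with $\eta=1/2$ and all other coordinates zero. At this point $D=y^m$.

*Claim 1. Every point of $X$ close enough to $o$ satisfies $Z=U_i(\xi,\eta,t)$.*

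At such a point, abbreviate $J(\tilde V,y)$ to $J$, and write $E(\tilde V,y)=D^2e$ and $\det J=Db$. The quotients $e$ and $b$ are polynomials in $y$ of bounded degree. Their coefficients depend continuously on the point, and $e=0$, $b=1$ at $o$. So $e$ is small and $b$ is invertible in $\mathcal W$, with inverse close to $1$.

Taylor expansion gives
$$E(\tilde V+Dh,y)=D^2e+DJh+D^2S(h),$$
where the polynomial $S$ collects the terms of order at least two in $h$. All these terms carry a factor $t$. Therefore
$$h\mapsto-b^{-1}\operatorname{adj}(J)\,(e+S(h))$$
is a contraction of the unit ball of $\mathcal W^m$, with a small fixpoint $h$. This fixpoint satisfies $Jh=-D(e+S(h))$, so $E(\tilde V+Dh,y)=0$.

It follows that $c+y(\tilde V+Dh)$ is a fixpoint of $\Psi$ in the unit ball, and thus equals $U$. Hence $c=U(0)$ and $\tilde V+Dh=V$. Both $v$ and $V(\eta)$ are now small solutions of $E(\cdot,\eta)=0$. The Jacobian of this equation at $o$ is $\frac12I$, so $v=V(\eta)$ by the implicit function theorem. This proves the claim.

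*Claim 2. Above each $(\xi,\eta,t)$ close enough to $(0,\frac12,0)$ there is a point of $X$, and this point tends to $o$ as $(\xi,\eta,t)\to(0,\frac12,0)$.*

Take $c=U(0)$, $v=V(\eta)$ and $Z=c_i+\eta v_i$. As $t\to0$, we have $U\to0$ and $\det J(V,y)\to y^m$ in norm. By Rouché's theorem, this determinant has exactly $m$ zeros in the unit disc, counted with multiplicity, and they tend to $0$.

Let $D$ be the monic polynomial with these zeros. Let $\tilde V$ be the Hermite interpolant of $V$ at the zeros of $D^2$:
$$\tilde V(y)=\frac1{2\pi\mathrm i}\oint_{|s|=1/2}\frac{V(s)}{D(s)^2}\cdot\frac{D(s)^2-D(y)^2}{s-y}\,ds.$$
Then $D\to y^m$ and $\tilde V\to0$. Also $\tilde V\equiv V$ modulo $D^2$ as holomorphic functions on the disc. The divisibility conditions in (3) hold for $V$, so they hold for $\tilde V$. This proves the claim.

Let $X'$ be an irreducible component of $X$ through $o$, and project it to the coordinates $(\xi,\eta,t,Z)\in\mathbb C^{\kappa+3}$. Consider the smooth points of $X'$ at which the rank of the projection equals the dimension of its image. They are dense in $X'$, so some lie arbitrarily close to $o$. By Claim 1 the rank there is at most $\kappa+2$. Hence the image lies in a hypersurface of degree at most $\deg X'$.

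Let $P$ be the product of the equations of these hypersurfaces, one for each component through $o$. Then $P\ne0$ and $\deg P\le\beta$. By the two claims, $P(\xi,\eta,t,U_i(\xi,\eta,t))$ vanishes near $(0,\frac12,0)$. By the identity theorem it vanishes as a power series. This is a system of rational linear conditions on the coefficients of $P$, so $P$ can be chosen rational. ∎

### 4.2 Exact Evaluation

The polynomial $P$ does not say which of its roots is the sum of the series, or whether the series converges. Its real branches may also cross. We avoid the crossings by following the series along complex rays, and detect divergence by returning to the real axis.

**Theorem 4.3.** *Given a positive catalytic system, the function*
$$[0,\infty)^{\kappa+1}\to[0,\infty],\qquad(\xi,y)\mapsto U_i(\xi,y,t)\big|_{t=1}$$
*is PSPACE-definable.*

*Proof.* Write $\zeta=(\xi,y)$ and $f(\zeta,t)=U_i$. Let $f_{<N}$ be the truncation of $f$ modulo $t^N$.

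*Step 1: truncations.* For exponentially large $N$, the polynomial $f_{<N}$ has exponential size, by the bounds following Definition 4.1. We compute it by Newton iteration. If $U'$ is the truncation of $U$ modulo $t^j$, then $h=U-U'$ satisfies
$$h\equiv\Psi(U')-U'+\Psi'(U')h\pmod{t^{2j}},$$
where $\Psi'$ is the derivative of $\Psi$. This is a linear system of exponential size for the coefficients of $h$. It is unitriangular, since $\Psi'(U')$ carries a factor $t$. Each doubling of the precision thus takes polynomial parallel time, and polynomially many doublings suffice.

*Step 2: an equation.* Let $P$ be a nonzero rational polynomial of least total degree with $P(\zeta,t,f)=0$. It is irreducible, involves $Z$, and has degree at most $\beta$.

Suppose that $P'$ has degree at most $\beta$ and that $P'(\zeta,t,f)\equiv0$ modulo $t^{2\beta^2+1}$. The resultant of $P$ and $P'$ in $Z$ has degree at most $2\beta^2$. It lies in the ideal $(P,P')$, so substituting $f$ shows that it is divisible by $t^{2\beta^2+1}$. It is therefore zero, and $P$ divides $P'$.

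So, up to a scalar, $P$ is the nonzero solution of least degree of this congruence. We find it by linear algebra on matrices of exponential size.

*Step 3: continuation along rays.* Let $a(\zeta,t)$ be the leading coefficient of $P$ in $Z$, and let $u_1,\dots,u_\ell$ be the roots of $P$. The numbers $au_j$ are the roots of the monic polynomial $a^{\ell-1}P(\zeta,t,Z/a)$. Put
$$H(\zeta,t)=a\prod_{j\ne j'}(au_j-au_{j'}).\tag{4}$$
Up to sign, $H$ is $a$ times the discriminant of that monic polynomial. It is thus a polynomial, computable as a determinant, and it is nonzero because $P$ is irreducible. Define
$$B=\{(\zeta,t)\in\mathbb R^{\kappa+1}\times(\mathbb C\setminus\{0\}) : H(\zeta,st)\ne0\text{ for all }s\in(0,1]\},$$
$$Y=\{(\zeta,t,u)\in B\times\mathbb C : P(\zeta,t,u)=0\}.$$
Both sets are PSPACE-definable, and $Y\to B$ is a finite covering.

For $(\zeta,t)\in B$, the path $s\mapsto(\zeta,st)$, $0<s\le1$, stays in $B$. It has a unique lift to $Y$ that agrees with $f$ for small $s$. Let $\hat f(\zeta,t)$ be the value of this lift at $s=1$.

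The function $\hat f$ is continuous on $B$. Indeed, near a given point we can fix one $s_0>0$ such that $f(\zeta,st)$ converges uniformly for $s\le s_0$. The lift over $[s_0,1]$ then depends continuously on the path and on its starting value.

The graph of a continuous section of a covering is open and closed. So the graph of $\hat f$ is a union of connected components of $Y$.

*Step 4: finding these components.* Let $N=\deg H+1$. We claim that a component $\Gamma$ belongs to the graph of $\hat f$ exactly when
$$\exists(\zeta,t)\in B\ \ \exists C\ \ \forall s\in(0,1]\ \ \exists u:\quad(\zeta,st,u)\in\Gamma\ \text{ and }\ |u-f_{<N}(\zeta,st)|\le Cs^N.\tag{5}$$
If $\Gamma$ belongs to the graph, take any $(\zeta,t)$ below it and $u=\hat f(\zeta,st)$. This lifted path is connected, so it stays in $\Gamma$, and it satisfies the estimate.

Conversely, assume (5). For small $s$, both $u$ and $f(\zeta,st)$ are roots of $P$, and they differ by $O(s^N)$. Along the path, $a$ is bounded, and so are the $au_j$, being roots of a monic polynomial with bounded coefficients. Moreover $H(\zeta,st)$ is a nonzero polynomial in $s$ of degree less than $N$. By (4), distinct roots therefore differ by at least a positive constant times $s^{N-1}$ for small $s$.

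Hence $u=f(\zeta,st)$ for small $s$. So $\Gamma$ meets the graph and is contained in it. Testing (5) for every component shows that $\hat f$ is PSPACE-definable.

*Step 5: convergence.* Call $\zeta\ge0$ *generic* if $H(\zeta,\cdot)$ is not the zero polynomial. For such $\zeta$, the function $\hat f(\zeta,\cdot)$ is holomorphic on the punctured plane minus finitely many radial half-lines. This domain contains an open upper half-disc around each positive real number.

Let $\rho>0$ be the radius of convergence of $f(\zeta,\cdot)$. Then $\hat f=f$ at all points of the domain with $|t|<\rho$. We claim that $\rho\ge1$ exactly when
$$\text{for every }s\in(0,1),\text{ the limit }\lim_{t\to s,\ \operatorname{Im}t>0}\hat f(\zeta,t)\text{ exists and is real.}\tag{6}$$
If $\rho\ge1$, the limit is $f(\zeta,s)$. Suppose that (6) holds and $\rho<1$. Then $\hat f$ extends continuously, with real values, to the diameter of a small upper half-disc around $\rho$. Schwarz reflection extends $f$ holomorphically to a neighbourhood of $\rho$, contradicting Pringsheim's theorem.

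Thus, for generic $\zeta$, the value $f(\zeta,1)$ is the supremum of the limits in (6) if (6) holds, and is $\infty$ otherwise.

*Step 6: the remaining parameters.* Generic points are dense in the orthant. If all coordinates of $\zeta$ are positive, monotone convergence gives
$$f(\zeta,1)=\sup\{f(\zeta',1):0\le\zeta'\le\zeta,\ \zeta'\text{ generic}\}.$$
The irreducible polynomial $P$ is not divisible by any $\zeta_j$. So the series obtained from $f$ by setting $\zeta_j=0$ again satisfies a nonzero equation of degree at most $\beta$. By induction the same holds when any set of coordinates is set to zero. We apply Steps 2–5 and the last formula to each of these $2^{\kappa+1}$ series, and take the union of the resulting graphs. ∎

## 5 Likelihoods in Resource-Aware Automata

We first determine the distribution of the value, ignoring parities. We then absorb the parity condition into the probability vector.

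### 5.1 The Distribution of Values

A *partial run* is a nonempty prefix of a run, with its labels. The children of its nodes that lie outside it are its *holes*. Each hole has a state.

**Definition 5.1.** A *block* is a partial run $K$ in which every node gets a positive value when (1) is evaluated with $0$ at the holes. We write $\mathsf{val}(K)$ for the value at its root. The monomial $\mu(K)$ is the product of $p_\delta$ over the nodes of $K$ and of $x_{q'}$ over its holes, where $\delta$ is the label of the node and $q'$ the state of the hole. Put
$$C_q(p,x,y)=\sum_{K\text{ a block from }q}\mu(K)\,y^{\mathsf{val}(K)}.$$

Let $\pi_q(0)=x_q$, and for $n\ge1$ let $\pi_q(n)$ be the coefficient of $y^n$ in $C_q$. Each child of the root of a block is either a hole or the root of a block. Hence
$$\pi_q(n)=\sum_{\delta\in T_q}p_\delta\sum_{w(\delta)+n_1+\dots+n_k=n}\pi_{q_1}(n_1)\cdots\pi_{q_k}(n_k)\qquad(n\ge1).\tag{7}$$

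**Proposition 5.2.** *If all weights are at least $-1$ and are given in unary, then $C_q$ is a PSPACE-definable function of nonnegative $p$, $x$ and $y$.*

*Proof.* Let $U_q=\sum_K\mu(K)\,y^{\mathsf{val}(K)-1}t^{|K|}$, so that $C_q=yU_q|_{t=1}$. By the decomposition behind (7), $yU_q$ consists of the terms with positive exponent of $y$ in
$$t\sum_{\delta\in T_q}p_\delta\,y^{w(\delta)}\prod_{j=1}^k(x_{q_j}+yU_{q_j}).$$
Expand the product, and let $I$ be the set of positions at which $yU_{q_j}$ is chosen. The contribution to $U_q$ is $t\,p_\delta\prod_{j\notin I}x_{q_j}$ times

- $y^{w(\delta)+|I|-1}\prod_{j\in I}U_{q_j}$, if $w(\delta)+|I|\ge1$;
- $\Delta U_{q_j}$, if $w(\delta)=-1$ and $I=\{j\}$;
- $0$, if $w(\delta)\le0$ and $I=\emptyset$.

These cases are exhaustive. So the $U_q$ solve a positive catalytic system of polynomial size with parameters $(p,x)$, and Theorem 4.3 applies. ∎

It remains to find the right values for the variables $x_q$. The next two statements extend the argument of [1, Section 3] to several states, and to values that may be infinite with probability strictly between $0$ and $1$.

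**Definition 5.3.** Let $p$ be a probability vector. A vector $x\in[0,1]^Q$ is *consistent* if the vector $g$ with $g_q=x_q+C_q(p,x,1)$ lies in $[0,1]^Q$ and satisfies $g=\Phi(g)$.

**Proposition 5.4.** *The vector $x^*$ with $x^*_q=\Pr^p_q(\mathsf{val}=0)$ is the greatest consistent vector. Moreover,*
$$\sum_{n\in\mathbb N}\Pr\nolimits^p_q(\mathsf{val}=n)\,y^n=x^*_q+C_q(p,x^*,y).\tag{8}$$

*Proof.* Let $0<\mathsf{val}(z)<\infty$. The *cluster* of $z$ consists of the nodes whose subtree has positive value and all of whose ancestors have this property too.

The cluster is finite. By Proposition 3.3, some prefix $K$ has weight $\mathsf{val}(z)$, and $K$ contains the root. Suppose the cluster had a node outside $K$, and take one of least depth. Its parent lies in $K$, and its subtree has a prefix of positive weight. Adding that prefix to $K$ would give a prefix of weight greater than $\mathsf{val}(z)$, which is impossible.

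The cluster is therefore a block, and its holes carry runs of value $0$. Conversely, suppose that $z$ extends a block $K$ by runs of value $0$. Then $K$ is its cluster and $\mathsf{val}(z)=\mathsf{val}(K)$. By independence, this event has probability $\mu(K)$ evaluated at $x^*$. Summing over blocks gives (8).

For $x=x^*$ we obtain $g_q=\Pr^p_q(\mathsf{val}<\infty)$. A run has finite value exactly when all its immediate subtrees do. So $g=\Phi(g)$, and $x^*$ is consistent.

Now let $x$ be any consistent vector. Extend $\pi_q$ to a distribution on $\mathbb N\cup\{\infty\}$ by $\pi_q(\infty)=1-g_q$. Sum (7) over $n\ge1$ and subtract the result from $g_q=\Phi_q(g)$. This gives
$$\pi_q(0)=\sum_{\delta\in T_q}p_\delta\sum_{w(\delta)+n_1+\dots+n_k\le0}\pi_{q_1}(n_1)\cdots\pi_{q_k}(n_k).$$
Together with (7), this says that the distributions $\pi$ are preserved by (1): if the children of a random transition from $q$ receive independent values with distributions $\pi_{q_j}$, the parent's value has distribution $\pi_q$.

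Give the nodes at depth $h$ of a random run such independent values, and evaluate (1) up to the root. The result has distribution $\pi_q$ and is at least $\mathsf{val}_h$. Hence $x_q\le\Pr^p_q(\mathsf{val}_h=0)$. Letting $h\to\infty$ gives $x_q\le x^*_q$. ∎

**Example 5.5.** For the automaton of Example 3.6, the system is the single equation
$$U=t\bigl(\varepsilon(x+yU)^2+(1-\varepsilon)(2x\,\Delta U+U^2)\bigr).$$
Here $\Phi(g)=g^2$. So a number $x>0$ is consistent exactly when $x+U=1$ at $y=t=1$. Such an $x$ exists for $\varepsilon\le1/28$. Beyond that point only $x=0$ is consistent.

### 5.2 Conditioning on Acceptance

Let $a_q(p)=\Pr^p_q(\mathsf{Acc})$. The use of clean states below comes from [8]. We give a proof because we need the result uniformly in $p$.

**Proposition 5.6.** *The function $p\mapsto a(p)$ is PSPACE-definable.*

*Proof.* Let $s$ be a state of odd parity. An *$s$-branch* is a path that starts in $s$, visits $s$ infinitely often, and meets no parity above $\Omega(s)$. A run is rejecting exactly when some node starts an $s$-branch for some such $s$. Call $s$ *bad* if, in a random run from $s$, the root starts an $s$-branch with positive probability.

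Let $\nu\in\mathbb N\cup\{\infty\}$ count the first returns to $s$ along paths from the root that meet no parity above $\Omega(s)$. Successive returns form a Galton–Watson tree with offspring number $\nu$. Its infinite branches correspond to the $s$-branches from the root.

For $0\le\alpha<1$ put $\varphi(\alpha)=\mathbb E[\alpha^\nu]$. Then $\varphi(\alpha)=\Phi_s(b)$, where $b$ is the greatest solution in $[0,1]^Q$ of
$$b_s=\alpha,\qquad b_q=1\ \text{ if }\Omega(q)>\Omega(s),\qquad b_q=\Phi_q(b)\ \text{ otherwise}.$$
Indeed, the iterates of this system from above account for the returns up to a given depth. So $\varphi$ is PSPACE-definable, uniformly in $p$.

The state $s$ is bad exactly when $\varphi(\alpha)\le\alpha$ for some $\alpha<1$. If $s$ is bad, the probability of having no infinite branch is such an $\alpha$. Conversely, if $\Pr(\nu=0)>0$ and $\mathbb E\nu\le1$, then $\varphi(\alpha)>\alpha$ on $[0,1)$ by convexity. So the inequality implies that $\nu\ge1$ almost surely or that $\mathbb E\nu>1$. In the first case there is almost surely an infinite branch. In the second, keeping a large enough bounded number of children per node leaves a supercritical tree, which has an infinite branch with positive probability.

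Call a state *clean* if no bad state is reachable from it by zero or more transitions of positive probability. The probability vectors with a given support and a given set of bad states form a PSPACE-definable set. There are exponentially many such cases, and each determines the clean states.

We have $a_q=1$ for clean $q$ and $a_q<1$ otherwise. If some level of a run contains only clean states, the run is almost surely accepting. If no level does, the conditional probability of acceptance given the first $h$ levels stays bounded away from $1$. The run is then almost surely rejecting, by Lévy's zero–one law.

So $a_q$ is the probability that some level contains only clean states. This makes $a$ the least solution in $[0,1]^Q$ of $a=\Phi(a)$ with $a_q=1$ for all clean $q$, which is a first-order condition with a fixed number of quantifier blocks. ∎

For $\delta\in T_q$ define
$$\hat p_\delta=\frac{p_\delta\,a_{q_1}\cdots a_{q_k}}{a_q}\ \text{ if }a_q>0,\qquad\hat p_\delta=p_\delta\ \text{ otherwise}.$$
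Since $a=\Phi(a)$, this is a probability vector.

**Proposition 5.7.** *For every Borel set $\mathcal E$ of runs, $\Pr^p_q(\mathsf{Acc}\cap\mathcal E)=a_q\Pr^{\hat p}_q(\mathcal E)$.*

*Proof.* It suffices to consider the set of runs extending a partial run $K$. The left side is then the product of the $p_\delta$ at the nodes of $K$ and the $a_{q'}$ at its holes. If $a$ is positive at the states of all nodes, the right side telescopes to this product. Otherwise both sides are zero, as one sees from a node of least depth at which $a$ vanishes. ∎

### 5.3 Computing Likelihoods

**Theorem 5.8.** *Let a resource-aware automaton, a state $q$ and a number $n$ be given, with costs, offsets and $n$ in unary.*

1. *The functions $L_{q,n}(p)$, $L_{q,\mathrm{fin}}(p)$ and $G_q(p,y)$ are semialgebraic and PSPACE-definable.*
2. *For rational $p$, both likelihoods are effectively computable algebraic numbers, and $G_q(p,y)$ is an algebraic power series in $y$.*
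3. *For rational $p$ and $\theta$ given in binary, one can decide in polynomial space whether either likelihood is less than, equal to, or greater than $\theta$.*

*Proof.* By Propositions 5.6 and 5.7, we may replace $p$ by $\hat p$, drop the parity condition, and multiply the results by $a_q$.

Add a new state $q'$ whose only transition is unary, has weight $-n$ and leads to $q$. A run from $q'$ has value $0$ exactly when its subtree has value at most $n$.

Next, replace each transition of weight $w<-1$ by a unary transition of weight $-1$ and the same probability, leading to a new state. That state has a single transition, of weight $w+1$, to the original successors. Values are unchanged, because $\max(0,\max(0,j)-1)=\max(0,j-1)$. After polynomially many replacements all weights are at least $-1$. These steps may use an auxiliary unary symbol.

By Proposition 5.2, the consistency of $x$ for $\hat p$ is PSPACE-definable. So is the greatest consistent vector $x^*$. Proposition 5.4 now gives
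$$L_{q,n}(p)=a_q\,x^*_{q'},\qquad G_q(p,y)=a_q\bigl(x^*_q+C_q(\hat p,x^*,y)\bigr),\qquad L_{q,\mathrm{fin}}(p)=G_q(p,1).$$
This proves part 1.

Substituting a rational $p$ gives a formula defining each likelihood as a single real number. That number is therefore algebraic and can be computed. It also gives a semialgebraic definition of $G_q(p,\cdot)$, so this series satisfies a nonzero polynomial equation on $[0,1)$, and hence formally. This proves part 2. One more quantifier elimination gives part 3. ∎

With weights and $n$ in binary, expanding them gives an exponential space bound. If all weights are zero and all parities odd, the likelihood is the extinction probability of a branching process. So when $\Lambda$ has symbols of arities zero and two, the threshold problem is hard for the square-root sum problem and for PosSLP [13].

The parity condition can be replaced by any regular property of the run.

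**Corollary 5.9.** *Let $p$ be rational and let $\mathcal L$ be a regular language of runs. Then $\Pr^p_q(\mathcal L,\ \mathsf{val}\le n)$ and $\Pr^p_q(\mathcal L,\ \mathsf{val}<\infty)$ are effectively computable algebraic numbers.*

*Proof.* Take a nondeterministic parity tree automaton for $\mathcal L$. Let the *colour* of a run be the set of states from which this automaton accepts it. The colour is determined by the root transition and the colours of the immediate subtrees. The runs of each colour form a regular language, by Rabin's complementation theorem.

By [18, Corollary 1.3], the probability of a regular tree language under a finite branching process with rational probabilities is a computable algebraic number. Coding runs as binary trees, we can thus compute the probability $a_{q,\tau}$ that a run from $q$ has colour $\tau$.

Build an automaton on the pairs $(q,\tau)$ with $a_{q,\tau}>0$, all of even parity. Give $(q,\tau)$ a transition of weight $w(\delta)$ to $(q_1,\tau_1),\dots,(q_k,\tau_k)$ whenever $\delta\in T_q$ and the colours $\tau_j$ together yield $\tau$. Its probability is $p_\delta\prod_ja_{q_j,\tau_j}/a_{q,\tau}$.

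The telescoping argument of Proposition 5.7 applies to coloured partial runs. It shows that this automaton generates, from $(q,\tau)$, a run from $q$ conditioned on having colour $\tau$. Substitute its algebraic probabilities into the formulas of Theorem 5.8(1). Then multiply by $a_{q,\tau}$ and sum over the colours that make up $\mathcal L$. ∎

An automaton with several resources has a vector of weights on each transition, and one value $\mathsf{val}^j$ for each resource.

**Corollary 5.10.** *For any number of resources and rational $p$, the probability that the run is accepting and that $\mathsf{val}^j\le n_j$ for all $j$ can be computed to any prescribed precision.*

*Proof.* By Proposition 5.7 we may work under $\Pr=\Pr^{\hat p}_q$ and ignore acceptance. Let $\mathcal E^j=\{\mathsf{val}^j\le n_j\}$ and $\mathcal E^j_h=\{\mathsf{val}^j_h\le n_j\}$. Then
$$0\le\Pr\Bigl(\bigcap_j\mathcal E^j_h\Bigr)-\Pr\Bigl(\bigcap_j\mathcal E^j\Bigr)\le\sum_j\bigl(\Pr(\mathcal E^j_h)-\Pr(\mathcal E^j)\bigr).$$
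The probabilities at depth $h$ are finite sums of computable algebraic numbers, and Theorem 5.8(1) gives each $\Pr(\mathcal E^j)$. So the right side is computable. It tends to $0$, and we increase $h$ until it is small enough. ∎

In the parking process, cars arrive at the vertices of a tree and drive towards the root until they find a free spot.

**Corollary 5.11.** *Consider a Galton–Watson tree with finitely many types. Each vertex draws its children, its number of cars and its number of spots jointly from a finite list that depends on its type. The probability vectors for which almost surely only finitely many cars leave the root form a computable semialgebraic set. In particular, along any one-parameter family given by rational polynomials, this property changes at finitely many points, all algebraic.*

*Proof.* Take the number of cars minus the number of spots as the weight, and make all parities even. By Remark 3.4, the number of cars leaving the root is the value. The set in question is $\{p:L_{q,\mathrm{fin}}(p)=1\}$. ∎

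## 6 Strategies in Probabilistic Resource-Aware Games

In the games of [9], the environment offers a set of transitions at each node and the component picks one of them. We let the environment make its offer at random.

**Definition 6.1.** A *probabilistic resource-aware game* is a resource-aware automaton together with, for each state $q$, a rational distribution $\gamma_q$ on nonempty subsets of $T_q$. The distribution is given by listing its support and probabilities.

A *strategy with memory $M$* assigns a distribution $\sigma(q,i,O)$ to each state $q$, memory value $i\in\{1,\dots,M\}$ and offer $O$ in the support of $\gamma_q$. This distribution chooses a transition $\delta\in O$ and memory values $i_1,\dots,i_k$ for its successors. The root starts with memory value $1$.

A strategy determines a random run, and hence likelihoods $L_{q,n}(\sigma)$ and $L_{q,\mathrm{fin}}(\sigma)$. The following is a probabilistic counterpart of the extent of [9].

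**Definition 6.2.** For $\theta\in[0,1]$, the *$\theta$-extent of $q$ with memory $M$* is the least $n$ such that $L_{q,n}(\sigma)\ge\theta$ for some strategy $\sigma$ with memory $M$. It is $\infty$ if there is no such $n$.

**Theorem 6.3.** *Let a probabilistic resource-aware game, a state $q$, numbers $M,n$ and a rational $\theta\in[0,1]$ be given, with costs, offsets, $M$ and $n$ in unary.*

1. *One can decide in polynomial space whether some strategy with memory $M$ has $L_{q,n}(\sigma)\ge\theta$. If so, such a strategy with algebraic probabilities can be computed in exponential time. The supremum of $L_{q,n}(\sigma)$ over these strategies is a computable algebraic number. The same holds for $L_{q,\mathrm{fin}}$.*
2. *The $\theta$-extent of $q$ with memory $M$ is computable.*

*Proof.* Form the automaton with states $(q,i)$ and transitions $(\delta,i_1,\dots,i_k)$, inheriting weights and parities. It has polynomial size. A strategy $\sigma$ gives such a transition from $(q,i)$ the probability
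$$\sum_{O\ni\delta}\gamma_q(O)\,\sigma(q,i,O)(\delta,i_1,\dots,i_k).$$
This is linear in the polynomially many entries of $\sigma$. By Theorem 5.8(1), the likelihoods and the generating function $G_q(\sigma,y)$ are PSPACE-definable in these entries.

Quantifier elimination then decides existence and defines the supremum. A witness is an algebraic sample point of a set defined by a formula of exponential length in polynomially many variables. Such a point can be found in exponential time [3, Chapter 13]. This proves part 1.

For part 2, the numbers $L_{q,n}(\sigma)$ increase with $n$ to $L_{q,\mathrm{fin}}(\sigma)$. So $\sigma$ meets the guarantee for some $n$ exactly when either

- $L_{q,\mathrm{fin}}(\sigma)>\theta$; or
- $L_{q,\mathrm{fin}}(\sigma)=\theta$ and $G_q(\sigma,\cdot)$ is a polynomial.

The series $G_q(\sigma,\cdot)$ is a polynomial exactly when it is finite for all $y\ge0$. Indeed, it is then a finite semialgebraic function with real parameters, so it has polynomial growth, and its coefficients are nonnegative.

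Finiteness of the extent is therefore a first-order statement over the reals, which we can decide. If it holds, we apply part 1 for $n=0,1,2,\dots$ until it succeeds. ∎

The theorem also holds for deterministic strategies, by restricting the entries of $\sigma$ to $\{0,1\}$.

## 7 Conclusions and Future Work

We showed how to compute exactly the likelihood that a random tree-shaped run is correct and can be executed with a given amount of one unbounded resource. For parity conditions and unary weights, polynomial space suffices. This answers the probabilistic synthesis question of [9] for components of any given size, with the value of a run as defined there.

We have not treated synthesis without a bound on memory. Already on words, its threshold problem is at least as hard as the Positivity problem for linear recurrences [20]. Nor have we treated the stricter discipline in which a process must divide its stock among its children when it creates them. For several resources we obtain approximations only. Theorem 4.3 is not tied to automata, and may be useful for other random structures counted by catalytic equations, such as planar maps.

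## References

[1] D. Aldous, A. Contat, N. Curien, O. Hénard. Parking on the infinite binary tree. arXiv:2205.15932.

[2] R. Bahl, P. Barnet, M. Junge. Parking on supercritical Galton–Watson trees. arXiv:1912.13062.

[3] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd edition, Springer, 2006.

[4] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6, 1977.

[5] A. Borodin, J. von zur Gathen, J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control* 52, 1982.

[6] M. Bousquet-Mélou, A. Jehanne. Polynomial equations with one catalytic variable, algebraic series and map enumeration. *J. Combin. Theory Ser. B* 96, 2006.

[7] T. Brázdil, S. Kiefer, A. Kučera. Efficient analysis of probabilistic programs with an unbounded counter. *J. ACM* 61, 2014.

[8] T. Chen, K. Dräger, S. Kiefer. Model checking stochastic branching processes. MFCS 2012.

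[9] C. Cîrstea. Resource-aware automata and games for optimal synthesis. GandALF 2019. arXiv:1909.07656.

[10] A. Contat, N. Curien. Universality for catalytic equations and fully parked trees. arXiv:2503.17348.

[11] N. Curien, O. Hénard. The phase transition for parking on Galton–Watson trees. arXiv:1912.06012.

[12] K. Etessami, D. Wojtczak, M. Yannakakis. Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. *Performance Evaluation* 67, 2010.

[13] K. Etessami, M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56, 2009.

[14] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[15] S. Göller, C. Haase, R. Lazić, P. Totzke. A polynomial-time algorithm for reachability in branching VASS in dimension one. arXiv:1602.05547.

[16] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

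[17] J. Heintz, M.-F. Roy, P. Solernó. Description of the connected components of a semialgebraic set in single exponential time. *Discrete Comput. Geom.* 11, 1994.

[18] D. Niwiński, P. Parys, M. Skrzypczak. On the computability of measures of regular sets of infinite trees. arXiv:2304.12158.

[19] H. Notarantonio, S. Yurkevich. Systems of discrete differential equations, constructive algebraicity of the solutions. arXiv:2310.12812.

[20] J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. arXiv:2302.13675.

[21] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* 13, 1992.

[22] J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.
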